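# NEARLY OPTIMAL TIME AGGREGATION FOR STATIONARY CONVEX INFINITE HORIZON OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaging over time turns a stationary convex discounted problem into a finite program whose value is a lower bound. We determine, up to logarithmic factors, how many periods such a program needs to guarantee a small error ε, when the averages are chosen without knowledge of the cost function. The state set is compact and has no dead ends, and both the initial state and some sustainable state lie in its relative interior. If H is the effective horizon and ν measures how far the initial state is forced to move in one period, the answer is min{H, (1+νH)/ε}. The dimension plays no role, and the distance to the boundary enters only through a logarithm. If the initial state can be sustained, the size is bounded independently of the discount factor. The finite solutions yield exactly feasible, nearly optimal trajectories. For linear programs of this kind with a sustainable initial state, the value can be approximated in time polynomial in 1/ε and the input length, with the discount factor written in binary.

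## 1. INTRODUCTION

Models of capital accumulation, resource use and constrained control often lead to the problem P:

$$\text{find } x=(x_t)_{t=1}^\infty \text{ such that } F(x)=\sum_{t=1}^\infty p_t\,f(x_{t-1},x_t)\text{ is minimized.}\tag{1.1}$$

Here $p_t=(1-\alpha)\alpha^{t-1}$ with $\alpha\in(0,1)$, and the initial state $x_0$ is given in a compact convex set $X\subset R^n$. The function $f:R^{2n}\to[0,\infty]$ is convex and lower semicontinuous, with $\operatorname{dom}f\subset X\times X$. A *trajectory* is a sequence from $x_0$ with all its transitions in $\operatorname{dom}f$. We write $V$ for the infimum of $F$ over trajectories and $H=1/(1-\alpha)$ for the effective horizon.

Grinold [2], [3] and Flåm and Wets [1] approximate P from below. They keep the first periods, replace the tail by its discounted average, and prove convergence as more periods are kept. Flåm and Wets also read $(p_t)$ as a probability law on time, so that the approximate is a conditional expectation and the bound is Jensen's inequality. From this point of view there are many other ways to average, and one may ask how few averages suffice. Their own choice needs a number of order $H$ even for a scalar linear problem (Example 4.2). This is costly when periods are short.

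This paper answers the question for problems without dead ends, in which every state has a successor of cost at most 1. Two parameters appear. The *depth* $\delta$ measures how far inside $X$ the initial state and some sustainable state lie. The *drift* $\nu\in[0,1]$ measures how far one is forced to move from $x_0$ in the first period. Let $m^*$ be the least number of averages that guarantees error $\varepsilon$ for all such problems, in all dimensions. For $\delta$ and $\varepsilon$ below absolute constants, we prove

$$c\,M\le m^*\le C\,M\log\frac1\varepsilon\,\log\frac{M}{\delta\varepsilon},\qquad M=\min\Big\{H,\ \frac{1+\nu H}{\varepsilon}\Big\},\tag{1.2}$$

where $c,C>0$ are absolute constants. If one can stay at $x_0$, then $\nu=0$ and about $1/\varepsilon$ periods suffice for every discount factor. We assume no smoothness, strict convexity, controllability or turnpike property, and no bound on the speed of optimal trajectories.

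There are three complements. First, the solution of the lower approximate produces a feasible trajectory, and hence an upper bound. Second, if holding a state costs at most a fixed multiple of entering it, the error becomes relative, apart from an additive term that affects the size only logarithmically. The size is then polylogarithmic in the horizon, for arbitrary nonincreasing weights. Third, for linear programs with $\nu=0$ we obtain a polynomial time approximation scheme with additive error.

Unequal periods were used by Mercenier and Michel [4] to preserve steady states. Shin and Zavala [5] justify them by sensitivity estimates that depend on the conditioning of optimal bases. Bampou and Kuhn [6] and Muehlebach and D'Andrea [7] obtain convergent upper and lower bounds from basis functions in time. The closest results that we know concern networks. Fleischer and Skutella [8] condense time for flows over time. Fleischer and Sethuraman [9] drain a fluid network at cost $(1+\varepsilon)\mathrm{OPT}+\eta$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\eta)$. In those models stocks change additively, through flows with fixed capacities. In P the state restricts the next move in an arbitrary convex way, so that a small error can be amplified exponentially. We know of no earlier size bound for this general model that is independent of both $H$ and $n$.

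Several ideas are borrowed. Smoothing a solution in time to make it feasible is used in [8], and progressively coarser time grids in [9]. Our random delay is Erlang's method of stages, cf. Carr [10]. Convex combinations of Euler steps, which appear in Section 7, underlie the methods of Shu and Osher [11]. Unlike [1], we do not treat time dependent costs, nonconvex costs or unbounded states.

Sections 2 and 3 give examples and assumptions. Section 4 defines the approximates. Section 5 shows how to recover a trajectory from few averages. The upper and lower bounds are proved in Section 6, and Section 7 gives an explicit program in Bolza form.

## 2. SOME EXAMPLES

**a) Capital accumulation.** Let $f$ be a constant minus a concave utility on a closed convex technology, and $+\infty$ elsewhere. If the initial stocks can be reproduced and disposal is free, one can stay at $x_0$. The same holds whenever the economy starts from a steady state that remains feasible.

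**b) Constrained linear systems.** For $y,z\in X$ let

$$f(y,z)=\min\{c(y,u)\mid u\in U,\ z=Ay+Bu\},$$

with $U$ compact and convex, and $c$ finite, convex and nonnegative. There are no dead ends when $X$ is controlled invariant. The matrix $A$ may have unstable or rapidly oscillating modes, and $\operatorname{dom}f$ may have empty interior.

**c) Short periods.** If a continuous time model is sampled with period length $\Delta$, then $H$ is of order $1/\Delta$. If some admissible first step from the interior point $x_0$ has length $O(\Delta)$, then $\nu=O(\Delta)$. For fixed depth and cost scale, the upper bound in (1.2) therefore stays bounded as $\Delta\to0$.

**d) Holding and adjustment costs.** Let $f(y,z)=g(z)+a(y,z)$, where $g,a\ge0$ are convex and $a(z,z)=0$ on $X$. Then $f(z,z)\le f(y,z)$.

## 3. ASSUMPTIONS

**3.1 ASSUMPTION.** No dead ends. *For every $y\in X$ there is a $z$ with $f(y,z)\le1$.*

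The constant 1 fixes the unit of cost. A point $x\in X$ is said to have *depth* $\delta\in(0,1]$ if

$$x+\delta(x-z)\in X\quad\text{for all }z\in X.$$

Every relative interior point of $X$ has some positive depth.

**3.2 ASSUMPTION.** Depth $\delta$. *The state $x_0$ has depth $\delta$, and so does some state $x^*$ with $f(x^*,x^*)\le1$.*

**3.3 ASSUMPTION.** Drift $\nu$. *There is a $\xi\in X$ such that*

$$f_0:=f\big(x_0,(1-\nu)x_0+\nu\xi\big)\le1 .$$

With $\nu=1$ this follows from Assumption 3.1, so it only defines a parameter. With $\nu=0$ it says that $x_0$ is sustainable, and we may then take $x^*=x_0$. We write $\mathcal C(\delta,\nu)$ for the class of problems, of any dimension, that satisfy Assumptions 3.1–3.3.

The last assumption is needed only for Theorem 6.2. It is a quantitative form of the sustainability of tail-stationary trajectories in [1, Assumption 3.4].

**3.4 ASSUMPTION.** Holding costs. *For some $\kappa\ge1$, we have $f(z,z)\le\kappa f(y,z)$ for all $(y,z)\in\operatorname{dom}f$.*

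## 4. AVERAGED APPROXIMATES

A *scheme* $S$ with $m$ periods consists of probability vectors $e_1,\dots,e_m$ on $\{1,2,\dots\}$ and weights $\rho_j\ge0$ such that

$$\sum_{j=1}^m\rho_je_j(t)\le p_t\quad\text{for all }t.\tag{4.1}$$

Conditioning on a partition of time into $m$ cells, randomized or not, gives a scheme. For a bounded sequence $(x_t)_{t\ge1}$ in $R^n$, put

$$(y_j,z_j)=\sum_te_j(t)\,(x_{t-1},x_t).\tag{4.2}$$

The approximate $P_S$ is:

$$\begin{aligned}&\text{find }(y_j,z_j)_{j=1}^m\text{ of the form (4.2), with all }(y_j,z_j)\in\operatorname{cl}\operatorname{dom}f,\\&\text{such that } w=\sum_{j:\rho_j>0}\rho_jf(y_j,z_j)\text{ is minimized.}\end{aligned}\tag{4.3}$$

The vectors of the form (4.2) fill an affine subspace of $R^{2mn}$. Thus $P_S$ is a finite convex program with $m$ copies of $f$. Its infimal value is denoted by $V_S$.

**4.1 PROPOSITION.** *Every scheme satisfies $V_S\le V$. Under Assumption 3.1, the truncation scheme, with $e_j$ the unit mass at $j$ and $\rho_j=p_j$ for $j\le m$, satisfies $V\le V_S+\alpha^m$.*

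PROOF. The first assertion follows from Jensen's inequality, (4.1) and $f\ge0$. For the second, continue a solution beyond time $m$ at cost at most 1 per period. □

The approximate $P_T$ of [1] is the scheme given by the partition $\{1\},\dots,\{T-1\},\{T,T+1,\dots\}$. Its last pair is $((1-\alpha)x_{T-1}+\alpha z_T,\,z_T)$.

**4.2 EXAMPLE.** Let $X=[0,1]$, $x_0=1/2$, and $f(y,z)=z$ subject to $z\ge y-1/(2H)$. This problem is in $\mathcal C(1,0)$, and its solution is $x_t=\frac12(1-t/H)_+$. In $P_T$ the tail constraint is $z_T\ge x_{T-1}-1/2$, which allows $z_T=0$. For $T\le H/4$ the error of $P_T$ is therefore at least $\frac14\sum_{T\le t\le H/2}p_t\ge1/32$.

## 5. FROM AVERAGES TO TRAJECTORIES

In this section Assumptions 3.1–3.3 hold. The weights $p_t$ may be any nonincreasing sequence with sum 1, and $T$ is an integer with $p_T>0$.

It is convenient to give states a mass. Put $\hat x=(1,x)$ and

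$$\hat X=\{\lambda\hat x\mid\lambda\ge0,\ x\in X\}.$$

This is a convex cone. The mass $|A|$ of an element is its first coordinate. For two elements of equal mass set $\hat f(\lambda\hat y,\lambda\hat z)=\lambda f(y,z)$, with $\hat f(0,0)=0$. Since $f$ is convex, $\hat f$ is subadditive.

The first lemma repairs a plan that starts after a random delay and into which small masses $I_\tau$ are inserted, while small masses $O_\tau$ are removed.

**5.1 LEMMA.** *Let $D$ be a random variable in $\{0,1,\dots\}$ with $G:=E(1-\nu)^{-D}<\infty$. For $\nu=1$ this means $D=0$ and $G=1$. Suppose that $A_\tau,B_\tau,I_\tau,O_\tau\in\hat X$, $\tau=1,\dots,T$, satisfy $|A_\tau|=|B_\tau|$, $\hat f(A_\tau,B_\tau)<\infty$ and*

$$A_\tau=B_{\tau-1}+\Pr(D=\tau-1)\,\hat x_0+I_\tau-O_\tau,\qquad B_0=0.\tag{5.1}$$

*Then there is a trajectory whose cost is at most*

$$\sum_{\tau\le T}p_\tau\hat f(A_\tau,B_\tau)+f_0\sum_{\tau\ge1}p_\tau\Pr(D\ge\tau)+(G-1)+\sum_{\tau\le T}\big(|O_\tau|+4\delta^{-2}|I_\tau|\big)+\sum_{\tau>T}p_\tau .$$

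PROOF. Let $c=1+1/\delta$. If $x$ has depth $\delta$, then

$$c|I|\,\hat x-I\in\hat X\quad\text{for every }I\in\hat X,\tag{5.2}$$

because $c\hat x-\hat z=\delta^{-1}(1,\,x+\delta(x-z))$. We add three components to the given plan.

The first is a queue at $x_0$. Put

$$g_\tau=E\big[(1-\nu)^{\tau-D};\,D\ge\tau\big],\qquad g'_\tau=g_{\tau-1}-\Pr(D=\tau-1).$$

Then $g_0=G$, $g_\tau=(1-\nu)g'_\tau$ and $g'_\tau\ge\Pr(D\ge\tau)$.

The second is a reserve at $x^*$, from which the insertions are drawn:

$$R_\tau=c\sum_{s>\tau}|I_s|\;\hat x^*.$$

The third collects what is left over. Let $Z_0=c|R_0|\hat x_0-R_0$. Given $Z_{\tau-1}$, put

$$Y_\tau=Z_{\tau-1}+O_\tau+\big(c|I_\tau|\hat x^*-I_\tau\big).$$

By (5.2), $Z_0$ and $Y_\tau$ lie in $\hat X$. Assumption 3.1 gives $Y'_\tau\in\hat X$ of the same mass as $Y_\tau$, with $\hat f(Y_\tau,Y'_\tau)\le|Y_\tau|$. Set $Z_\tau=Y'_\tau+\nu g'_\tau\hat\xi$.

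Let $W_\tau=B_\tau+g_\tau\hat x_0+R_\tau+Z_\tau$. By (5.1) and the definitions,

$$\begin{aligned}W_{\tau-1}&=A_\tau+g'_\tau\hat x_0+R_\tau+Y_\tau,\\ W_\tau&=B_\tau+g'_\tau\big((1-\nu)\hat x_0+\nu\hat\xi\big)+R_\tau+Y'_\tau.\end{aligned}$$

So all $W_\tau$ have the same mass $\omega=G+c^2\sum_s|I_s|\ge1$, and $W_0=\omega\hat x_0$. Subadditivity and $f_0\le1$ give

$$\begin{aligned}\hat f(W_{\tau-1},W_\tau)&\le\hat f(A_\tau,B_\tau)+f_0g'_\tau+|R_\tau|+|Y_\tau|\\&\le\hat f(A_\tau,B_\tau)+f_0\Pr(D\ge\tau)+\big[\omega-|A_\tau|-\Pr(D\ge\tau)\big].\end{aligned}$$

By (5.1), $|A_\tau|\ge\Pr(D<\tau)-\sum_s|O_s|$. The bracket is therefore at most $\omega-1+\sum_s|O_s|$.

Define the trajectory by $\hat x_\tau=W_\tau/\omega$ up to time $T$, and continue it by Assumption 3.1. Since $\omega\ge1$ and $c^2\le4\delta^{-2}$, the bound follows. □

We now construct the schemes. The idea is to pass a sequence through $b$ exponential smoothers in series. Over a stretch of time somewhat shorter than the total delay, the output depends on earlier inputs only through $O(b)$ averages. Inputs from within the stretch receive weight at most $2^{-b}$, and Lemma 5.1 takes care of them.

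Fix an integer $b\ge12$ and rates $1\ge r_1\ge r_2\ge\cdots$ bounded away from zero. Consider independent trials, of which the $i$-th succeeds with probability $r_i$. Let $N[s,v]$ be the number of successes among trials $s,\dots,v$, with $N[s,v]=0$ for $s>v$. Let $D$ be the number of failures before the $b$-th success. For $t\ge1$ define

$$\begin{aligned}q_v(t)&=r_t\Pr(N[t+1,v]=b-1),\\ \mu_v(t)&=r_v\Pr(N[t,v-1]=b-1),\\ \sigma_v(t)&=(r_t-r_v)\Pr(N[t+1,v-1]=b-1).\end{aligned}\tag{5.3}$$

All three are nonnegative. The number $q_v(t)$ is the probability that trial $t$ is the $b$-th last success up to $v$. From now on, period $\tau$ corresponds to trial

$$v=\tau+b-1 .$$

Then $\mu_v(1)=\Pr(D=\tau-1)$, and the numbers (5.3) vanish for $t>\tau$.

**5.2 LEMMA.** *For $t\ge1$ and $v\ge b$,*

$$\mu_v(t+1)+\sigma_v(t)=q_{v-1}(t),\qquad\mu_v(t)+\sigma_v(t)=q_v(t).$$

PROOF. The first identity is immediate. In the second we may assume $t<v$. Let $a$ and $a'$ be the probabilities that $N[t+1,v-1]$ equals $b-1$ and $b-2$. Then

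$$\mu_v(t)=r_v\big((1-r_t)a+r_ta'\big),\qquad q_v(t)=r_t\big((1-r_v)a+r_va'\big).$$

Their difference is $(r_t-r_v)a=\sigma_v(t)$. □

Thus $q_{v-1}$ turns into $q_v$ when the masses $\mu_v$ advance by one step and the masses $\sigma_v$ stand still. For constant rates, $\sigma_v=0$.

**5.3 PROPOSITION.** *Suppose that Assumption 3.4 holds, or that the rates are constant, in which case put $\kappa=0$. Let $\gamma>0$ satisfy*

$$\sum_{\tau\ge1}p_\tau\big(\mu_v(t)+\kappa\sigma_v(t)\big)\le\gamma p_t\quad\text{for all }t,\tag{5.4}$$

*and let*

$$K\ge1+\frac{12}b\sum_{v=b}^{T+b-1}r_v.\tag{5.5}$$

*Then there is a scheme $S$ with at most $K(3b+2)$ periods, depending only on $p,r,b,T,\kappa,\gamma$, such that every feasible solution of $P_S$ with finite value $w$ yields a trajectory of cost at most*

$$\gamma w+f_0\sum_{\tau\ge1}p_\tau\Pr(D\ge\tau)+(G-1)+5\delta^{-2}K2^{-b}+\sum_{\tau>T}p_\tau,\tag{5.6}$$

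*provided that $G=E(1-\nu)^{-D}$ is finite.*

PROOF. *The blocks.* Cut $\{b,\dots,T+b-1\}$ greedily into consecutive blocks $(u,u']$ on each of which the rates sum to at most $b/6$. On every block but the last they sum to more than $b/6-1\ge b/12$. Hence there are at most $K$ blocks. A union bound over sets of $b$ trials gives

$$\Pr(N[u+1,u']\ge b)\le\frac{(b/6)^b}{b!}\le(e/6)^b\le2^{-b}.\tag{5.7}$$

*The scheme.* For each block $(u,u']$, take the following functions of $t\in\{1,\dots,u\}$, for $l=0,\dots,b-1$:

$$\Pr(N[t,u]=l),\qquad\Pr(N[t+1,u]=l),\qquad(r_t-r_u)\Pr(N[t+1,u]=l).$$

Take also the unit mass at $u$, and the restriction of $q_{u'}$ to $(u,u']$. Extend these functions by zero, discard those that vanish identically, and normalize the others. These are the vectors $e_j$.

Let $v\in(u,u']$ and $\beta_l=\Pr(N[u+1,v-1]=b-1-l)$. For $t\le u$, independence gives

$$\begin{aligned}\mu_v(t)&=\sum_lr_v\beta_l\Pr(N[t,u]=l),\\ \sigma_v(t)&=\sum_l\beta_l\big[(r_t-r_u)+(r_u-r_v)\big]\Pr(N[t+1,u]=l).\end{aligned}$$

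So there are coefficients $\lambda_{\tau j},\lambda'_{\tau j}\ge0$ with

$$\mu_v1_{\{t\le u\}}=\sum_j\lambda_{\tau j}e_j,\qquad\sigma_v1_{\{t\le u\}}=\sum_j\lambda'_{\tau j}e_j.\tag{5.8}$$

For constant rates, $\lambda'=0$. Put

$$\rho_j=\gamma^{-1}\sum_{\tau\le T}p_\tau(\lambda_{\tau j}+\kappa\lambda'_{\tau j}).$$

Then (4.1) follows from (5.4).

*The plan.* Let the sequence $(x_t)$ generate a feasible solution of $P_S$ with value $w<\infty$. Its terms need not lie in $X$. For $v\in(u,u']$ define

$$(A_\tau,B_\tau)=\sum_{t=1}^u\big[\mu_v(t)(\hat x_{t-1},\hat x_t)+\sigma_v(t)(\hat x_t,\hat x_t)\big].$$

By (5.8),

$$(A_\tau,B_\tau)=\sum_j\big[\lambda_{\tau j}(\hat y_j,\hat z_j)+\lambda'_{\tau j}(\hat z_j,\hat z_j)\big].$$

Hence $A_\tau$ and $B_\tau$ lie in $\hat X$ and have equal mass. Every index $j$ that occurs with a positive coefficient has $\rho_j>0$. Subadditivity, together with Assumption 3.4 when $\lambda'\ne0$, shows that $\hat f(A_\tau,B_\tau)$ is finite and that

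$$\sum_{\tau\le T}p_\tau\hat f(A_\tau,B_\tau)\le\gamma w .$$

*The mismatch.* By Lemma 5.2,

$$B_\tau=\sum_{t=1}^uq_v(t)\hat x_t,\qquad A_\tau=\mu_v(1)\hat x_0+\sum_{t=1}^uq_{v-1}(t)\hat x_t-\mu_v(u+1)\hat x_u .$$

Set $O_\tau=\mu_v(u+1)\hat x_u$. If $v=u+1$ and there is a preceding block $(u^-,u]$, set

$$I_\tau=\sum_{u^-<t\le u}q_u(t)\hat x_t,$$

and otherwise set $I_\tau=0$. Since $q_{b-1}=0$, relation (5.1) holds.

Each nonzero $O_\tau$ or $I_\tau$ is a positive multiple of some $\hat z_j$, so it lies in $\hat X$. The total mass of the $O_\tau$ in a block is the probability in (5.7). The mass of a nonzero $I_\tau$ is the same probability for the preceding block. Thus $\sum|O_\tau|$ and $\sum|I_\tau|$ are at most $K2^{-b}$, and Lemma 5.1 gives (5.6). □

## 6. THE NUMBER OF PERIODS

We return to $p_t=(1-\alpha)\alpha^{t-1}$, except in Theorem 6.2. The letter $C$ denotes absolute constants.

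**6.1 THEOREM.** *Let $\varepsilon,\eta\in(0,1/2]$ and $\Lambda=(1+\nu H)/\varepsilon$. There is a scheme $S$, depending only on $\alpha,\delta,\nu,\varepsilon,\eta$, with at most*

$$C\,\Lambda\,\log\frac1\eta\,\log\frac\Lambda{\delta\eta}$$

*periods and the following property. For every problem in $\mathcal C(\delta,\nu)$, each feasible solution of $P_S$ with finite value $w$ yields a trajectory of cost at most $w+\varepsilon+\eta$. In particular,*

$$V_S\le V\le V_S+\varepsilon+\eta .$$

*If $\nu=0$, then moreover*

$$V\le V_S+\varepsilon(f_0-V_S)+\eta.\tag{6.1}$$

PROOF. Let $T=\lceil H\ln(2/\eta)\rceil$. Then $\alpha^T\le\eta/2$ and $T\le2H\ln(2/\eta)$. If $\nu>1/2$, then $\Lambda\ge H$ and truncation at $T$ suffices. Otherwise put

$$K=100\Lambda\ln\frac2\eta,\qquad b=\Big\lceil\log_2\frac{10K}{\delta^2\eta}\Big\rceil,\qquad\ell=\frac{\varepsilon}{b(1/H+4\nu)},\qquad r=\frac1{1+\ell}.\tag{6.2}$$

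Then $b\ge12$. We use the constant rate $r$. Condition (5.5) holds, since

$$1+\frac{12Tr}b\le1+\frac{12T(1/H+4\nu)}\varepsilon\le1+96\Lambda\ln\frac2\eta\le K .$$

The delay $D$ is negative binomial, with $Es^D=(1-\ell(s-1))^{-b}$ whenever $s>0$ and $\ell(s-1)<1$. Moreover $\mu_v(t)=\Pr(D=\tau-t)$. So (5.4) holds with

$$\gamma=E\alpha^D=(1+\ell/H)^{-b}\ge1-b\ell/H,$$

and $\sum_\tau p_\tau\Pr(D\ge\tau)=1-\gamma$. Since $\nu\le1/2$ and $2b\ell\nu\le1/2$,

$$G\le(1-2\ell\nu)^{-b}\le(1-2b\ell\nu)^{-1}\le1+4b\ell\nu .$$

Hence $(1-\gamma)+(G-1)\le\varepsilon$. The last two terms of (5.6) are each at most $\eta/2$, so the trajectory costs at most

$$\gamma w+(1-\gamma)f_0+(G-1)+\eta\le w+\varepsilon+\eta .$$

If $\nu=0$, then $G=1$ and $V_S\le V\le f_0$, and the left side gives (6.1). □

In (6.1), $f_0-V$ is what can be gained over staying at $x_0$. The approximate therefore determines this gain within a factor $1-\varepsilon$, up to the error $\eta$. The next theorem gives a relative error for the cost itself.

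**6.2 THEOREM.** *Let $(p_t)$ be any nonincreasing sequence with sum 1, and let $\varepsilon,\eta\in(0,1/2]$. Let $T$ be the least integer with $\sum_{t>T}p_t\le\eta/2$, and put $\Lambda=\kappa\varepsilon^{-1}\ln(1+T)$. There is a scheme $S$ with at most $C\Lambda\log(\Lambda/(\delta\eta))$ periods such that*

$$V_S\le V\le(1+\varepsilon)V_S+\eta$$

*for every problem that satisfies Assumptions 3.1, 3.2 and 3.4.*

PROOF. The proof that $V_S\le V$ did not use the form of $p$. Assumption 3.3 holds with $\nu=1$, and $p_T>0$ by minimality. Put

$$a=\frac\varepsilon{2\kappa},\qquad K=2+24\Lambda,\qquad b=\max\Big\{12,\Big\lceil\log_2\frac{10K}{\delta^2\eta}\Big\rceil\Big\},$$

$$\frac1{r_t}=1+\frac ab\min\{(t-b)_+,\,T\}.$$

The first $b$ trials succeed, so $D=0$ and $G=1$. The sum in (5.5) is at most $1+(b/a)\ln(1+T)$, so (5.5) holds.

Fix $t$. Let $v_0=t$, let $v_k$ be the $k$-th success after trial $t$, and put $h_k=E[1/r_{v_k}]$. By (5.3),

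$$\sum_v\sigma_v(t)=E\Big[\frac{r_t-r_{v_b}}{r_{v_b}}\Big]=r_th_b-1 .$$

Conditionally on $v_{k-1}$, we have $\Pr(v_k=i)=r_i\Pr(v_k\ge i)$ for $i>v_{k-1}$. Dividing by $r_i$ and summing gives $h_k=E[v_k-v_{k-1}]$ for $k\ge1$. Since $1/r_i$ increases by at most $a/b$ per step, $h_k-h_{k-1}\le(a/b)h_k$. Therefore

$$r_th_b\le(1-a/b)^{-b}\le(1-a)^{-1}\le1+2a,$$

and $\kappa\sum_v\sigma_v(t)\le\varepsilon$.

Also $\sum_v\mu_v(t)\le1$. Only periods $\tau\ge t$ contribute to (5.4), and for these $p_\tau\le p_t$. So (5.4) holds with $\gamma=1+\varepsilon$, and Proposition 5.3 applies. □

Uniform weights on a finite interval are allowed here, so the theorem covers long undiscounted problems as well.

We turn to lower bounds. The example consists of a perishable stock that can be released onto a rotating wheel. A quick release unbalances the wheel, and a slow one is costly. A scheme with few periods fails to see the imbalance at some speed of rotation.

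**6.3 THEOREM.** *Let $\nu\in[0,1]$, and let $S$ be any scheme with $1\le m\le H/256$ periods. There is a problem in $\mathcal C(1/16,\nu)$, with $n=4$, for which*

$$V-V_S\ge2^{-17}\min\Big\{1,\frac{1+\nu H}m\Big\}.$$

PROOF. Put $k=\lfloor H/(256m)\rfloor$ and $c=\min\{1,k(\nu+1/H)\}$. Then

$$k\ge\frac H{512m},\qquad\alpha^k\ge\frac12,\qquad1-\alpha^k\ge\frac k{2H}.$$

*The problem.* Let

$$X=\{(a,g,h)\in R\times R\times\mathbb C\mid a,g\ge0,\ a+g+|h|\le1\},\qquad x_0=(\tfrac12,\tfrac14,0).$$

Fix $\varphi\in[-1/k,1/k]$. A transition from $(a,g,h)\in X$ to $(a',g',h')\in X$ is allowed when

$$l:=(a+g)-(a'+g')\ge0,\qquad g'-g\ge\max\{0,\nu(a'-\tfrac1{16})\},\qquad h'=e^{i\varphi}h+l .$$

Its cost is $a'+g'+c|h'|^2\le1$. This defines a convex $f$ with closed domain. We call $l$ the release.

The choice $a'=0$, $g'=g$ verifies Assumption 3.1. The state $x^*=(\frac1{16},\frac14,0)$ is sustainable. Both $x_0$ and $x^*$ have depth $1/16$, because their first two coordinates are at least $1/16$ and $\frac{17}{16}\cdot\frac34+\frac1{16}<1$. Assumption 3.3 holds with $\xi=(0,\frac34,0)$.

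*The true value.* Along any trajectory $a_t$ is nonincreasing and $g_t\ge1/4$ is nondecreasing. We distinguish three cases.

(i) If $a_k\ge1/8$, then $g_k\ge1/4+\nu k/16$. Hence

$$F-\tfrac14\ge\frac{1-\alpha^k}8+\frac{\alpha^k\nu k}{16}\ge\frac c{32}.$$

(ii) If $g_k\ge5/16$, then $F-\frac14\ge\alpha^k/16\ge c/32$.

(iii) Otherwise the releases up to time $k$ total at least $5/16$. Their contributions to $h_k$ have arguments in an interval of length at most 1. So $|h_k|\ge\frac5{16}\cos\frac12\ge\frac14$. Later releases total at most $a_k<1/8$. Thus $|h_t|\ge1/8$ for $t\ge k$, and $F-\frac14\ge\alpha^kc/64\ge c/128$.

Consequently $V\ge\frac14+c/128$ for every $\varphi$ in the interval.

*The averaged value.* The trajectory $x_t=(0,\frac14,\frac12e^{i\varphi(t-1)})$ releases everything at once. Since $\sum_j\rho_j\le1$, it gives

$$V_S\le\frac14+\frac c4\sum_j\rho_j\Big|\sum_te_j(t)e^{i\varphi t}\Big|^2 .$$

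By Parseval's identity, the mean of the $j$-th squared modulus over $|\varphi|\le1/k$ is at most $\pi k\sum_te_j(t)^2$. By (4.1), $\rho_j\sum_te_j(t)^2\le p_1=1/H$. Hence for some $\varphi$,

$$V_S\le\frac14+\frac{c\pi km}{4H}\le\frac14+\frac c{256}.$$

For this $\varphi$ we have $V-V_S\ge c/256$, and the lower bound on $k$ completes the proof. □

**6.4 THEOREM.** *Let $\alpha\in(0,1)$, $\nu\in[0,1]$, $0<\delta\le1/16$ and $0<\varepsilon<2^{-17}$. Let $m^*$ be the least number of periods in a scheme with $V-V_S\le\varepsilon$ on all of $\mathcal C(\delta,\nu)$. With $M=\min\{H,(1+\nu H)/\varepsilon\}$,*

$$2^{-17}M\le m^*\le C\,M\log\frac1\varepsilon\,\log\frac M{\delta\varepsilon}.$$

PROOF. For the upper bound, use Proposition 4.1 if $M=H$. Otherwise use Theorem 6.1 with both tolerances equal to $\varepsilon/2$. For the lower bound, note that $\mathcal C(1/16,\nu)\subset\mathcal C(\delta,\nu)$. Theorem 6.3 shows that either $m^*>H/256$ or $m^*\ge2^{-17}(1+\nu H)/\varepsilon$. □

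The lower bound concerns schemes chosen before $f$ is known. It does not restrict methods that adapt to $f$.

Although the depth enters only logarithmically, it cannot be dispensed with. If no bound on it is given, plain truncation is exactly optimal.

**6.5 PROPOSITION.** *For every scheme with $m$ periods, the supremum of $V-V_S$ over the scalar problems in $\bigcup_{\delta>0}\mathcal C(\delta,0)$ is at least $\alpha^m$.*

PROOF. Choose $s\in\{1,\dots,m+1\}$ that is not the last point of the support of any $e_j$. Then choose $R>1$ such that

$$e_j(s)\le(R-1)\sum_{t>s}e_j(t)\quad\text{for all }j.$$

Let $X=[0,1]$, $x_0=\delta\le1/2$, and $f(y,z)=1-z$ subject to $z\le Ry$. This problem is in $\mathcal C(\delta,0)$.

Take $x_t=\delta$ for $t<s$ and $x_t=1$ for $t\ge s$. The choice of $R$ gives $z_j\le Ry_j$ for all $j$. Hence $V_S\le\sum_{t<s}p_t\le1-\alpha^m$. On the other hand, every trajectory satisfies $x_t\le R^t\delta$, so $V\to1$ as $\delta\to0$. □

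## 7. BOLZA TYPE PROBLEMS

When $\nu=0$, the construction has a short explicit form. Write $L(y,\Delta)=f(y,y+\Delta)$. Take $T$, $K$, $b$, $r$ and $\gamma$ as in the proof of Theorem 6.1, and put

$$h=\lfloor b/(6r)\rfloor,\qquad J=\lceil T/h\rceil\le1+12Tr/b\le K,$$

$$\beta_j(i)=\binom ijr^j(1-r)^{i-j},\qquad c_{kj}=\sum_{i=0}^{h-1}p_{kh+i+1}\,\beta_j(i).$$

The program Q is:

$$\begin{aligned}&\text{find }y_{kj}\in X,\ z_k\in X\quad(0\le k<J,\ 0\le j\le b)\quad\text{with }y_{00}=x_0,\\&y_{k+1,0}=z_k+\sum_{j<b}\beta_j(h)\,(y_{kj}-z_k)\quad(0\le k<J-1),\\&\text{such that }w=\sum_{k<J}\sum_{j<b}c_{kj}\,L\big(y_{kj},\,r(y_{k,j+1}-y_{kj})\big)\text{ is minimized.}\end{aligned}\tag{7.1}$$

All the values of $L$ are required to be finite, even where $c_{kj}=0$. Thus Q consists of $J$ overlapping chains of explicit Euler steps of length $1/r$. Each chain after the first starts essentially at a binomial average of the preceding one.

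**7.1 PROPOSITION.** *For every problem in $\mathcal C(\delta,0)$,*

$$V-\eta\le\inf Q\le V+\varepsilon(f_0-V).$$

PROOF. Take a trajectory $x$ of finite cost, set $x_t=x_0$ for $t<0$, and write $\phi_t=f(x_{t-1},x_t)$. Let $D_l$ be the number of failures before the $l$-th success in trials of rate $r$, with $D_0=0$. Put

$$y_{kj}=E\,x_{kh+j-D_{b-j}} .$$

Then $y_{00}=x_0$. For $j<b$, conditioning on the first trial gives

$$(1-r)y_{kj}+ry_{k,j+1}=E\,x_{kh+j+1-D_{b-j}} .$$

So the corresponding value of $L$ is at most $E\phi_{kh+j+1-D_{b-j}}<\infty$.

Given that the first $i$ trials contain $j<b$ successes, $i-D_b$ has the law of $j-D_{b-j}$. With $i=h$, this yields the linking equation in (7.1) for some $z_k\in X$. With $i<h$, and since $\phi\ge0$, it yields

$$w\le\sum_{\tau\ge1}p_\tau E\phi_{\tau-D_b}=\gamma F(x)+(1-\gamma)f_0 .$$

As $1-\gamma\le\varepsilon$ and $V\le f_0$, the second inequality follows.

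Conversely, take a feasible solution of Q. For $\tau=kh+i+1$ with $0\le i<h$, put

$$(A_\tau,B_\tau)=\sum_{j<b}\beta_j(i)\,\big(\hat y_{kj},\ (1-r)\hat y_{kj}+r\hat y_{k,j+1}\big).$$

Then $A_1=\hat x_0$ and $\sum_\tau p_\tau\hat f(A_\tau,B_\tau)\le w$. By Pascal's rule,

$$B_\tau=\sum_{j<b}\beta_j(i+1)\hat y_{kj}+r\beta_{b-1}(i)\hat y_{kb}.$$

So (5.1) holds with $D=0$, if we remove the last term after each period and insert $\theta\hat z_k$ between blocks $k$ and $k+1$. Here, by (5.7),

$$\theta=1-\sum_{j<b}\beta_j(h)=\sum_{i<h}r\beta_{b-1}(i)\le2^{-b}.$$

Lemma 5.1, with horizon $Jh\ge T$, gives $V\le w+5\delta^{-2}K2^{-b}+\eta/2\le w+\eta$. □

**7.2 THEOREM.** Linear programs. *Let $f(y,z)=\min\{c\cdot u\mid(y,z,u)\in Z\}$. Let $X$ and $Z$ be polytopes given by rational inequalities, and let $c$, $x_0$, $\alpha$ be rational, all written in binary. Suppose that $\operatorname{dom}f\subset X\times X$, that $0\le f\le1$ on $\operatorname{dom}f$, and that every state in $X$ has a successor. Suppose also that $(x_0,x_0)\in\operatorname{dom}f$ and that $x_0$ lies in the relative interior of $X$. Then an interval of length $\varepsilon$ containing $V$ can be computed in time polynomial in the input length and $1/\varepsilon$.*

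PROOF. We use the fact that rational linear programs are solvable in polynomial time [12].

For each inequality $a\cdot x\le d$ of $X$, depth $\delta$ at $x_0$ requires

$$\delta\big(a\cdot x_0-\min_{x\in X}a\cdot x\big)\le d-a\cdot x_0 .$$

If the right side is zero, so is the left, because $x_0$ is a relative interior point. Linear programming therefore provides a rational $\delta\in(0,1]$ of polynomial length for which the problem lies in $\mathcal C(\delta,0)$.

We may assume $\varepsilon\le1/2$, and we take $\eta=\varepsilon$. The logarithms in the choice of parameters may be replaced by integer upper estimates. Then $J$ and $b$ are polynomially bounded, $r$ and $h$ have polynomial length, and Q is a linear program with polynomially many variables and constraints.

It remains to round its coefficients. Round each $\beta_j(h)$ in the linking equations down by at most $2^{-b}/b$, and each $c_{kj}$ down by at most $\eta/(2Jb)$, keeping them nonnegative. Call the result Q′.

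The upper estimate of Proposition 7.1 remains valid, since the weight removed from the $y_{kj}$ can be absorbed into $z_k$. In the lower estimate, the bounds on the inserted and removed masses double, and the objective changes by at most $\eta/2$. Hence

$$V-2\varepsilon\le\min Q'\le V+\varepsilon .$$

To compute the rounded coefficients, let $\Pi$ be the stochastic matrix on $\{0,\dots,b\}$ that counts successes and stops at $b$. For $j<b$,

$$\beta_j(h)=(\Pi^h)_{0j},\qquad c_{kj}=\alpha^{kh}\big[(I-\alpha^h\Pi^h)\,(1-\alpha)(I-\alpha\Pi)^{-1}\big]_{0j}.$$

The matrix $(1-\alpha)(I-\alpha\Pi)^{-1}$ is stochastic and can be computed exactly. The powers are obtained by repeated squaring with rounding. This takes $O(\log(Jh))$ multiplications, each of which amplifies errors in the row-sum norm by at most a constant factor. Polynomially many bits therefore suffice. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. □

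By Example 4.2, the approximates $P_T$ can require exponentially many periods, in terms of the input length, on this same class of linear programs.

## REFERENCES

[1] Flåm, S.D., Wets, R.J.-B. "Existence results and finite horizon approximates for infinite horizon optimization problems", IIASA Collaborative Paper CP-84-39, 1984; Econometrica, 55 (1987), 1187–1209. Statement numbers refer to the 1984 version.

[2] Grinold, R.C. "Finite horizon approximations of infinite horizon linear programs", Mathematical Programming, 12 (1977), 1–17.

[3] Grinold, R.C. "Convex infinite horizon programs", Mathematical Programming, 25 (1983), 64–82.

[4] Mercenier, J., Michel, P. "Discrete-time finite horizon approximation of infinite horizon optimization problems with steady-state invariance", Econometrica, 62 (1994), 635–656.

[5] Shin, S., Zavala, V.M. "Diffusing-horizon model predictive control", arXiv:2002.08556.

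[6] Bampou, D., Kuhn, D. "Polynomial approximations for continuous linear programs", SIAM Journal on Optimization, 22 (2012), 628–648.

[7] Muehlebach, M., D'Andrea, R. "On the approximation of constrained linear quadratic regulator problems and their application to model predictive control – supplementary notes", arXiv:1803.05510.

[8] Fleischer, L., Skutella, M. "Quickest flows over time", SIAM Journal on Computing, 36 (2007), 1600–1630.

[9] Fleischer, L., Sethuraman, J. "Approximately optimal control of fluid networks", IBM Research Report RC22834, 2003.

[10] Carr, P. "Randomization and the American put", Review of Financial Studies, 11 (1998), 597–626.

[11] Shu, C.-W., Osher, S. "Efficient implementation of essentially non-oscillatory shock-capturing schemes", Journal of Computational Physics, 77 (1988), 439–471.

[12] Schrijver, A. "Theory of Linear and Integer Programming", Wiley, Chichester, 1986.
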